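\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cl}{\mathsf{cl}\,}
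\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\tr}{\mathsf{tr}\,}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Cones with the Fenchel--Moreau property]{A characterization of the convex cones with the Fenchel--Moreau property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A closed convex cone has the Fenchel--Moreau property if every proper, convex, lower semicontinuous and nondecreasing function on it equals its monotone biconjugate. Chen and Xia proved this property in Hilbert spaces under two hypotheses on the faces of the cone. We give a necessary and sufficient condition, valid for every closed convex cone in a reflexive space and for every weak$^*$ closed convex cone in a dual Banach space: each nondecreasing sequence of linear functionals whose limit is nonnegative on the cone must have the same limit as a nondecreasing sequence of nonnegative functionals. In finite dimensions, the cones with this property are exactly the facially dual complete ones. We also show that the property passes from a cone to the $L^p$ functions with values in it, and that it fails for nondecreasing paths of positive semidefinite matrices of size at least two.
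\end{abstract}

\maketitle

\section{Introduction}

By the Fenchel--Moreau theorem, a proper, convex and lower semicontinuous function is the supremum of its continuous affine minorants. If the function is defined on a convex cone $\C$ and is nondecreasing for the order induced by $\C$, one would like to use only minorants with slopes in the dual cone $\C^\vee$. This amounts to the identity $f=f^{**}$, where
\begin{align}
f^*(v)&=\sup_{x\in\C}\{\la v,x\ra-f(x)\},\quad\forall v\in\C^\vee,\label{eq:f*}\\
f^{**}(x)&=\sup_{v\in\C^\vee}\{\la v,x\ra-f^*(v)\},\quad\forall x\in\C.\label{eq:f**}
\end{align}
For $\C=[0,\infty)^d$, the identity is classical \cite[Theorem~12.4]{Rock}.

\smallskip

Motivated by variational formulae for Hamilton--Jacobi equations, Chen and Xia \cite[Theorem~2.2]{CX} proved the identity for a closed pointed cone in a Hilbert space under two hypotheses, recalled below as \ref{H1} and \ref{H2}. The first asks that each face be closed and have an interior point in its closed span. The second asks that each continuous linear functional that is nonnegative on a face agree there with an element of $\C^\vee$. These hypotheses cover positive semidefinite matrices and, more generally, perfect cones. In infinite dimensions, however, \ref{H1} is restrictive: it already fails for the nonnegative functions in $L^2([0,1])$. The question of which cones satisfy the identity is left open in \cite{CX}, even in finite dimensions.

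\smallskip

We answer this question. Theorem~\ref{th:main} states that the identity holds for all the functions above if and only if the following condition is satisfied.
\begin{enumerate}[label={\rm(S)}]
\item\label{S} If $u$ is a continuous linear functional and $v_1,v_2,\ldots\in\C^\vee$ satisfy $u+\sum_n v_n\geq0$ on $\C$, then there are $v'_1,v'_2,\ldots\in\C^\vee$ such that $u+\sum_nv_n=\sum_nv'_n$ on $\C$.
\end{enumerate}
The sums are taken pointwise on $\C$ and may be infinite. Nothing is assumed about faces, interior points or pointedness, and the Hilbert space can be replaced by any dual Banach space with its weak$^*$ topology. The main step is Theorem~\ref{th:affine}, which shows that a version of the identity holds on \emph{every} closed cone once the linear minorants are allowed to be lower semicontinuous and to take the value $\infty$.

\smallskip

This leads to geometric criteria. Under \ref{H1}, the identity holds exactly when the extension in \ref{H2} is possible for extreme rays (Theorem~\ref{th:faces}), which is strictly weaker than \ref{H2}. In finite dimensions, it holds exactly when the cone is facially dual complete (Corollary~\ref{cor:finite}). Condition \ref{S} can also be checked when \ref{H1} fails. For instance, we show that $L^2([0,1];\K)$ satisfies the identity if and only if $\K$ does.

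\smallskip

Let us comment on related works. In operator algebras, lower semicontinuous weights were represented as suprema of positive functionals by Combes \cite{Combes} and Haagerup \cite{Haag}, and as sums by Pedersen and Takesaki \cite{PT}. Haagerup deduced his representation from a separation theorem for hereditary convex sets, which is the geometric form of the identity studied here. That separation theorem was recently extended to duals of $C^*$-algebras by Choi \cite{Choi}. These proofs use functional calculus. Theorem~\ref{th:main} shows, for arbitrary closed cones, that the statement about weights implies in turn the statement about convex functions. Questions resembling \ref{S} appear for $C^*$-algebras in Brown's work on semicontinuity \cite{Brown}. Facially dual complete cones, also called nice cones, come from conic optimization; see \cite{Pataki,Rosh}. A variant of the identity, for functions on $\C$ that are nondecreasing with respect to $\C^\vee$, is considered in \cite{CX2,CX3}. Theorem~\ref{th:affine} applies to that order as well.

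\smallskip

The proof of Theorem~\ref{th:affine} draws on two known ideas. Keimel \cite{Keimel} separates a convex set from an \emph{open convex} set in a semitopological cone by a lower semicontinuous linear functional, using an extremal object that is automatically closed. We use a version of this argument for sets, based on the Kakutani--Stone lemma on complementary convex sets \cite{Kak}. What has to be supplied is a suitable open convex upper set. We build it by an exhaustion with compact sets, similar to the one used by Minguzzi \cite{Ming} for preordered spaces with no linear structure.

\smallskip

The results are stated in Section~\ref{s:def}. Section~\ref{s:prelim} contains the separation and approximation lemmas, and Section~\ref{s:proofs} the proofs of the main results. Examples are treated in Section~\ref{s:ex}.

\section{Definitions and main results}\label{s:def}

Let $\Y$ be a real Banach space and let $\X$ be its dual. We write $\la u,x\ra$ for the pairing of $u\in\Y$ with $x\in\X$, and $|\cdot|$ for both norms. The space $\Y$ carries its norm topology and $\X$ carries the weak$^*$ topology. The continuous linear functionals on $\X$ are thus the elements of $\Y$.

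\smallskip

Any reflexive space can serve as $\X$, and in particular we can take $\X=\Y=\cH$ for a Hilbert space $\cH$. In that case, closedness of convex sets and lower semicontinuity of convex functions mean the same as for the norm topology. Interiors and continuity in a Hilbert space always refer to the norm. We make no claim about cones that are merely norm closed in a nonreflexive space.

\subsection{Definitions related to cones}

All cones are convex and contain $0$. Given a closed cone $\C\subset\X$, we write $x\preceq y$ if $y-x\in\C$, and we set
\begin{align*}
\C^\vee=\{v\in\Y:\ \la v,x\ra\geq0,\ \forall x\in\C\}.
\end{align*}
By the bipolar theorem, $x\in\C$ if and only if $\la v,x\ra\geq0$ for all $v\in\C^\vee$. In \cite{CX}, the dual cone is taken inside the closed span of $\C$, which gives the same $f^{**}$.

\smallskip

A \textit{face} of $\C$ is a cone $\F\subset\C$ such that $0\preceq x\preceq y\in\F$ implies $x\in\F$. An \textit{extreme ray} is a face of the form $[0,\infty)a$ with $a\neq0$. For a face $\F$ of a cone in a Hilbert space, let $\cH_\F$ be the closed span of $\F$, let $\sP_\F$ be the orthogonal projection onto $\cH_\F$, and let
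\begin{align*}
\F^\dagger=\{a\in\cH_\F:\ \la a,x\ra\geq0,\ \forall x\in\F\}.
\end{align*}
Clearly, $\sP_\F(\C^\vee)\subset\F^\dagger$. The hypotheses of \cite[Theorem~2.2]{CX} are the following.
\begin{enumerate}[label={\rm(H\arabic*)}]
\item\label{H1} Each face $\F$ is closed and has an interior point in $\cH_\F$.
\item\label{H2} Each face $\F$ satisfies $\F^\dagger\subset\sP_\F(\C^\vee)$.
\end{enumerate}

\subsection{Definitions related to functions}

Let $\D\subset\X$ be closed and convex, and let $f:\D\to(-\infty,\infty]$. We call $f$ \textit{proper} if $\dom f=\{f<\infty\}$ is nonempty, and $\C$-\textit{nondecreasing} if $f(x)\leq f(y)$ for all $x,y\in\D$ with $x\preceq y$. We call $f$ \textit{affine} if
\begin{align*}
f(\lambda x+(1-\lambda)y)=\lambda f(x)+(1-\lambda)f(y),\quad\forall x,y\in\D,\ \lambda\in(0,1),
\end{align*}
where both sides may be $\infty$. Let $\Gamma_\nearrow(\D,\C)$ be the set of proper, convex, lower semicontinuous (l.s.c.) and $\C$-nondecreasing functions on $\D$, and write $\Gamma_\nearrow(\C)=\Gamma_\nearrow(\C,\C)$. By \eqref{eq:f**}, a proper function $f$ on $\C$ with $f=f^{**}$ belongs to $\Gamma_\nearrow(\C)$.

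\begin{Def}
A closed cone $\C$ has the \textit{Fenchel--Moreau property} if $f=f^{**}$ for all $f\in\Gamma_\nearrow(\C)$. A \textit{weight} on $\C$ is an l.s.c.\ function $w:\C\to[0,\infty]$ with $w(0)=0$ and
\begin{align*}
w(x+y)=w(x)+w(y),\qquad w(\lambda x)=\lambda w(x),\qquad\forall x,y\in\C,\ \lambda>0.
\end{align*}
\end{Def}

Every weight belongs to $\Gamma_\nearrow(\C)$. For $u\in\Y$, an inequality such as $u\leq w$ is understood pointwise on $\C$. If $w$ is a weight and $u\leq w$, then $w-u$ is again a weight.

\subsection{Main results}

\begin{Th}\label{th:main}
For a closed cone $\C\subset\X$, the following are equivalent:
\begin{enumerate}[label={\rm(\arabic*)}]
\item\label{i:FM} $\C$ has the Fenchel--Moreau property;
\item\label{i:W} every weight $w$ on $\C$ is the pointwise supremum of $\{v\in\C^\vee:\ v\leq w\}$;
\item\label{i:S} $\C$ satisfies \ref{S}.
\end{enumerate}
\end{Th}

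The passage from weights to convex functions rests on the next result, in which the domain and the ordering cone are arbitrary.

\begin{Th}\label{th:affine}
Let $\C\subset\X$ be a closed cone and let $\D\subset\X$ be closed and convex. Every $f\in\Gamma_\nearrow(\D,\C)$ is the pointwise supremum of the affine functions $h\in\Gamma_\nearrow(\D,\C)$ with $h\leq f$. In particular, every $f\in\Gamma_\nearrow(\C)$ satisfies
\begin{align}\label{eq:weights}
f(x)=\sup\{w(x)+c:\ w\text{ is a weight},\ c\in\R,\ w+c\leq f\},\quad\forall x\in\C.
\end{align}
\end{Th}

When \ref{H1} holds, the criterion can be read off from the faces.

\begin{Th}\label{th:faces}
Let $\C$ be a closed cone in a Hilbert space, and assume \ref{H1}. Then $\C$ has the Fenchel--Moreau property if and only if
\begin{enumerate}[label={\rm(E)}]
\item\label{E} for each face $\F$, every extreme ray of $\F^\dagger$ is contained in $\sP_\F(\C^\vee)$.
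\end{enumerate}
\end{Th}

Since \ref{H2} implies \ref{E}, this contains \cite[Theorem~2.2]{CX}. Proposition~\ref{prop:not_nec} gives a cone satisfying \ref{H1} and \ref{E} but not \ref{H2}. Proposition~\ref{prop:not_suff} shows that, without \ref{H1}, even \ref{H2} does not imply the Fenchel--Moreau property.

\smallskip

A closed cone in a Euclidean space is \textit{facially dual complete} if $\C^\vee+\F^\perp$ is closed for every face $\F$.

\begin{Cor}\label{cor:finite}
For a closed cone in a finite-dimensional space, the Fenchel--Moreau property, \ref{H2} and facial dual completeness are equivalent.
\end{Cor}

In particular, the identity fails on the cone of \cite{Rosh}, which is facially exposed but not facially dual complete. The necessary condition in \cite[Proposition~2.4]{CX} is $\F^\dagger\subset\cl\sP_\F(\C^\vee)$. By \eqref{eq:closure} below, that inclusion holds for every closed cone in finite dimensions, so it is essential to remove the closure.

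\section{Preliminaries}\label{s:prelim}

\subsection{Basic results of convex analysis}

We use three standard facts about a dual Banach space with its weak$^*$ topology. Closed bounded sets are compact (Banach--Alaoglu). A convex set is closed if its intersection with each closed ball centered at $0$ is closed (Krein--\v{S}mulian). A proper, convex and l.s.c.\ function is the supremum of its continuous affine minorants (Fenchel--Moreau).

\smallskip

Let $\C\subset\X$ be a closed cone and let $f$ be a proper function on $\C$. For $v\in\C^\vee$ and $c\in\R$, we have $v+c\leq f$ if and only if $c\leq-f^*(v)$. Hence, as in \cite[Lemma~3.6]{CX},
\begin{align}\label{eq:envelope}
f^{**}(x)=\sup\{\la v,x\ra+c:\ v\in\C^\vee,\ c\in\R,\ v+c\leq f\}.
\end{align}
If $w$ is a weight and $u+c\leq w$ for some $u\in\Y$, then $c\leq0$ by evaluation at $0$, and $u\leq w$ by homogeneity. The classical Fenchel--Moreau theorem and \eqref{eq:envelope} therefore give, for all $x\in\C$,
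\begin{align}
w(x)&=\sup\{\la u,x\ra:\ u\in\Y,\ u\leq w\},\label{eq:w}\\
w^{**}(x)&=\sup\{\la v,x\ra:\ v\in\C^\vee,\ v\leq w\}.\label{eq:w**}
\end{align}

\subsection{Approximate upper bounds}

We will repeatedly use the elementary bound
\begin{align}\label{eq:dist}
\la u,x\ra\geq-\dist(u,\C^\vee)\,|x|,\quad\forall u\in\Y,\ x\in\C.
\end{align}

\begin{Lemma}\label{lem:approx}
Let $S\subset\Y$ be nonempty and convex, and suppose that $p(x)=\sup_{s\in S}\la s,x\ra$ is additive on $\C$. Let $u_1,\dots,u_k\in\Y$ satisfy $u_i\leq p$ on $\C$. Then, for each $\eps>0$, there is $s\in S$ such that $\dist(s-u_i,\C^\vee)<\eps$ for all $i$.
\end{Lemma}

\begin{proof}
We must show that $(u_1,\dots,u_k)$ lies in the closure of the convex set
\begin{align*}
\{(s-v_1,\dots,s-v_k):\ s\in S,\ v_1,\dots,v_k\in\C^\vee\}\subset\Y^k.
\end{align*}
If it does not, the Hahn--Banach theorem gives $x_1,\dots,x_k\in\X$ with
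\begin{align*}
\sum_i\la u_i,x_i\ra>\sup_{s\in S,\ v_i\in\C^\vee}\sum_i\la s-v_i,x_i\ra.
\end{align*}
As the supremum is finite, each $x_i$ is nonnegative on $\C^\vee$ and thus belongs to $\C$. The supremum then equals $p(\sum_ix_i)=\sum_ip(x_i)\geq\sum_i\la u_i,x_i\ra$, a contradiction.
\end{proof}

Call a sequence $(s_n)_{n\geq1}$ in $\Y$ \textit{nondecreasing} if $s_{n+1}-s_n\in\C^\vee$ for all $n$. Such a sequence has a pointwise limit $s_\infty:\C\to(-\infty,\infty]$, which is additive, positively homogeneous and l.s.c. In these terms, \ref{S} says that each nondecreasing sequence with $s_\infty\geq0$ has the same limit as some nondecreasing sequence in $\C^\vee$.

\begin{Lemma}\label{lem:dini}
Let $(s_n)$ be nondecreasing and let $u\in\Y$. Then $u\leq s_\infty$ if and only if the nonincreasing sequence $\dist(s_n-u,\C^\vee)$ tends to $0$.
\end{Lemma}

\begin{proof}
The ``if'' part follows from \eqref{eq:dist}. For the converse, apply Lemma~\ref{lem:approx} to the convex hull $S$ of the sequence, for which $p=s_\infty$ on $\C$. It remains to note that each $s\in S$ satisfies $s_n-s\in\C^\vee$ for all large $n$.
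\end{proof}

\subsection{A separation lemma}

In the next lemma, $\mathcal Z$ is a dual Banach space with its weak$^*$ topology, $P\subset\mathcal Z$ is closed and convex, and $\K\subset\mathcal Z$ is a closed cone. We say that $A\subset P$ is \textit{lower} if $(A-\K)\cap P=A$, and \textit{upper} if $(A+\K)\cap P=A$.

\begin{Lemma}\label{lem:sep}
Let $E\subset P$ be nonempty, closed, convex and lower, and let $A_0\subset P\setminus E$ be nonempty, compact and convex. Then there is a closed, convex and lower set $M$ such that $E\subset M\subset P\setminus A_0$ and $P\setminus M$ is convex.
\end{Lemma}

\begin{proof}
Set $P_n=\{z\in P:\ |z|\leq r+n\}$ for $n\geq0$, where $r$ is chosen so that $A_0\subset P_0$. These sets are compact and convex.

\smallskip

\textit{Step 1. We construct a convex upper set $V$ such that $A_0\subset V\subset P\setminus E$ and each $P_m\setminus V$ is closed.}
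Suppose that a compact convex set $A_{n-1}\subset P_{n-1}\setminus E$ is given, and put
\begin{align*}
A'_n=(A_{n-1}+\K)\cap P_n.
\end{align*}
The sum of a compact set and a closed set is closed, so $A'_n$ is compact and convex. It is disjoint from $E$, because $E$ is lower and does not meet $A_{n-1}$. Hence, there is a closed convex neighborhood $W_n$ of $0$ with $(A'_n+W_n)\cap E=\emptyset$. Then
\begin{align*}
A_n=(A'_n+W_n)\cap P_n
\end{align*}
is a compact convex subset of $P_n\setminus E$, and $A_{n-1}\subset A'_n\subset A_n$.

The set $V=\bigcup_nA_n=\bigcup_nA'_n$ is convex and disjoint from $E$. If $z\in V$, $k\in\K$ and $z+k\in P$, then $z+k\in A'_n$ for large $n$. So $V$ is upper. If $z\in V\cap P_m$, choose $n\geq m$ with $z\in A'_n$. Then $(z+W_n)\cap P_m\subset A_n\subset V$. So $P_m\setminus V$ is closed.

\smallskip

\textit{Step 2. We define $M$.}
By Zorn's lemma, there is a maximal convex set $M$ with $E\subset M\subset P\setminus V$. Consider the sets
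\begin{align*}
(M-\K)\cap P\qquad\text{and}\qquad\bigcup_m\cl(M\cap P_m).
\end{align*}
Both are convex and contain $M$. By Step~1, both lie in $P\setminus V$. Hence, both equal $M$. The first equality says that $M$ is lower. The second gives $\cl(M\cap P_m)\subset M\cap P_m$ for all $m$, so $M$ is closed by the Krein--\v{S}mulian theorem.

\smallskip

\textit{Step 3. We show that $P\setminus M$ is convex.}
Let $a_1,a_2\in P\setminus M$ and $a=\theta_1a_1+\theta_2a_2$, where $\theta_1,\theta_2>0$ and $\theta_1+\theta_2=1$. By maximality, the convex hull of $M\cup\{a_i\}$ meets $V$. So there are $m_i\in M$ and $t_i\in(0,1]$ such that $b_i=t_ia_i+(1-t_i)m_i\in V$. We have
\begin{align*}
\sum_{i=1}^2\frac{\theta_i}{t_i}\,b_i=a+\sum_{i=1}^2\theta_i\Big(\frac1{t_i}-1\Big)m_i.
\end{align*}
The coefficients on each side are nonnegative and add up to $\theta_1/t_1+\theta_2/t_2$. If $a$ were in $M$, dividing by this number would produce a point of $V\cap M$. Therefore, $a\notin M$.
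\end{proof}

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proof of Theorem~\ref{th:affine}}

Fix $x_0\in\D$, a real number $r<f(x_0)$, and $x_1\in\dom f$. By the classical Fenchel--Moreau theorem, there is a continuous affine function $\ell:\X\to\R$ with $\ell\leq f$ on $\D$ and $\ell(x_0)>r$. Subtracting a small constant, we can assume that $\ell<f$ on $\D$. We apply Lemma~\ref{lem:sep} in $\X\times\R$ to
\begin{gather*}
P=\D\times\R,\qquad\K=\C\times(-\infty,0],\\
E=\{(x,t)\in P:\ f(x)\leq t\},\qquad A_0=\{(x,\ell(x)):\ x\in[x_0,x_1]\},
\end{gather*}
where $[x_0,x_1]$ is the line segment. The set $E$ is lower because $f$ is $\C$-nondecreasing. With $M$ given by the lemma, define $h:\D\to[-\infty,\infty]$ by
\begin{align*}
h(x)=\inf\{t\in\R:\ (x,t)\in M\}.
\end{align*}
Since $M$ is closed and lower, we have $M=\{(x,t)\in P:\ h(x)\leq t\}$. It follows that $h$ is convex, l.s.c.\ and $\C$-nondecreasing. From $E\subset M\subset P\setminus A_0$, we get $h\leq f$ and $h(x_0)>\ell(x_0)>r$.

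\smallskip

Suppose that $h(x)=-\infty$ for some $x$. Then $\{x\}\times\R\subset M$, and thus
\begin{align*}
(1-\lambda)\big(x_1,f(x_1)\big)+\lambda\Big(x,\frac{\ell(x_1)-f(x_1)}{\lambda}\Big)\in M,\quad\forall\lambda\in(0,1).
\end{align*}
Letting $\lambda\to0$ gives $(x_1,\ell(x_1))\in M\cap A_0$, which is impossible. Hence, $h\in\Gamma_\nearrow(\D,\C)$.

\smallskip

Let $x,y\in\D$ and $\lambda\in(0,1)$. For real numbers $s<h(x)$ and $t<h(y)$, the convexity of $P\setminus M$ gives
\begin{align*}
\lambda s+(1-\lambda)t<h(\lambda x+(1-\lambda)y).
\end{align*}
Letting $s\uparrow h(x)$ and $t\uparrow h(y)$, and recalling that $h$ is convex, we see that $h$ is affine. As $x_0$ and $r$ are arbitrary, the first assertion follows.

\smallskip

Now let $\D=\C$. Then $h(0)\leq h(x_1)<\infty$, and $w=h-h(0)$ is nonnegative, l.s.c.\ and affine, with $w(0)=0$. Thus $w(\lambda x)=\lambda w(x)$ for $\lambda\in(0,1)$, and hence for all $\lambda>0$. Moreover, $w(x+y)=2w(\frac{x+y}2)=w(x)+w(y)$. So $w$ is a weight, and \eqref{eq:weights} follows.\qed

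\subsection{Proof of Theorem~\ref{th:main}}

\subsubsection*{Equivalence of \ref{i:FM} and \ref{i:W}}
Weights belong to $\Gamma_\nearrow(\C)$, so \ref{i:FM} implies \ref{i:W} by \eqref{eq:w**}. Conversely, \ref{i:W} and \eqref{eq:weights} show that each $f\in\Gamma_\nearrow(\C)$ is a supremum of functions $v+c$ with $v\in\C^\vee$ and $c\in\R$. Then $f=f^{**}$ by \eqref{eq:envelope}.

\subsubsection*{From \ref{i:W} to \ref{i:S}}
Let $(s_n)$ be nondecreasing with $s_\infty\geq0$, so that $w=s_\infty$ is a weight. Starting from $t_0=0$, we construct $t_n\in\Y$ such that
\begin{align}\label{eq:t_n}
t_n-t_{n-1}\in\C^\vee,\qquad t_n\leq w,\qquad\dist(t_n-s_n,\C^\vee)<1/n.
\end{align}
Suppose that $t_{n-1}\leq w$ is given. By \ref{i:W}, the weight $w-t_{n-1}$ is the supremum of the convex set $S=\{v\in\C^\vee:\ v\leq w-t_{n-1}\}$. This weight dominates $s_n-t_{n-1}$. Lemma~\ref{lem:approx} thus gives $v\in S$ such that $t_n=t_{n-1}+v$ satisfies \eqref{eq:t_n}.

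The sequence $(t_n)$ is nondecreasing and lies in $\C^\vee$. By \eqref{eq:dist} and \eqref{eq:t_n},
\begin{align*}
\la s_n,x\ra-|x|/n\leq\la t_n,x\ra\leq w(x),\quad\forall x\in\C.
\end{align*}
Hence, $t_\infty=s_\infty$, which proves \ref{S}.

\subsubsection*{From \ref{i:S} to \ref{i:W}}
Let $w$ be a weight, let $x_0\in\C$, and let $r<w(x_0)$ be real. By \eqref{eq:w}, $w$ is the supremum of the convex set $S=\{s\in\Y:\ s\leq w\}$, which contains $0$. Choose $a\in S$ with $\la a,x_0\ra>r$. Starting from $z_0=0$, we apply Lemma~\ref{lem:approx} repeatedly to find $z_n\in S$ such that each of
\begin{align*}
z_n-z_{n-1},\qquad z_n,\qquad z_n-a
\end{align*}
is at distance less than $2^{-n}$ from $\C^\vee$. Write $z_n-z_{n-1}=v_n+e_n$ with $v_n\in\C^\vee$ and $|e_n|<2^{-n}$. The series $u=\sum_ne_n$ converges in $\Y$, and
\begin{align*}
\widetilde w(x):=\la u,x\ra+\sum_n\la v_n,x\ra=\lim_n\la z_n,x\ra,\quad\forall x\in\C.
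\end{align*}
We have $\widetilde w\leq w$ because $z_n\in S$. By \eqref{eq:dist}, we also have $\widetilde w\geq0$ and $\widetilde w\geq a$. Condition \ref{S} now gives $\widetilde w=\sum_nv'_n$ with $v'_n\in\C^\vee$. Since $\widetilde w(x_0)>r$, some partial sum $v\in\C^\vee$ satisfies $v\leq w$ and $\la v,x_0\ra>r$. This proves \ref{i:W}.\qed

\subsection{Proof of Theorem~\ref{th:faces}}

We first show that \ref{E} implies \ref{H2} up to countable sums. The lemma is in the spirit of the Bishop--de Leeuw theorem \cite{BdL}, but we give a direct proof.

\begin{Lemma}\label{lem:series}
Assume \ref{H1} and \ref{E}. For every face $\F$ and every $a\in\F^\dagger$, there are $v_k\in\C^\vee$ such that $a=\sum_k\sP_\F v_k$, with convergence in norm.
\end{Lemma}

\begin{proof}
Let $e$ be an interior point of $\F$ in $\cH_\F$. There is $\delta>0$ such that
\begin{align}\label{eq:base}
\la b,e\ra\geq\delta|b|,\quad\forall b\in\F^\dagger.
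\end{align}
Write $G=\sP_\F(\C^\vee)\subset\F^\dagger$ and, for $b\in\F^\dagger$, set
\begin{align*}
\gamma(b)=\sup\{\la g,e\ra:\ g\in G,\ b-g\in\F^\dagger\}\in[0,\la b,e\ra].
\end{align*}
Put $a_1=a$. Given $a_k\in\F^\dagger$, choose $g_k\in G$ with $a_{k+1}=a_k-g_k\in\F^\dagger$ and $\la g_k,e\ra\geq\gamma(a_k)/2$. Then $\sum_k\la g_k,e\ra\leq\la a,e\ra$, so $\sum_kg_k$ converges absolutely by \eqref{eq:base}. The remainder $b=a-\sum_kg_k$ lies in $\F^\dagger$, as does each $a_k-b$. Hence, $\gamma(b)\leq\gamma(a_k)\leq2\la g_k,e\ra$ for all $k$, and thus $\gamma(b)=0$. It remains to prove that $b=0$.

\smallskip

Suppose that $b\neq0$. After rescaling, we can assume that $b$ belongs to
\begin{align*}
Q=\{q\in\F^\dagger:\ \la q,e\ra=1\}.
\end{align*}
By \eqref{eq:base}, the convex set $Q$ is weakly compact, and its extreme points generate extreme rays of $\F^\dagger$. The sets
\begin{align*}
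Q_n=Q\cap\sP_\F\big(\{v\in\C^\vee:\ |v|\leq n\}\big)
\end{align*}
are convex, weakly compact and increasing. By \ref{E}, their union contains all extreme points of $Q$. In particular, there is $n_0$ such that $Q_n\neq\emptyset$ for $n\geq n_0$.

Since $\gamma(b)=0$, the set $b-2^{-n}Q_n$ does not meet $\F^\dagger$. Strict separation in $\cH_\F$ and the bipolar theorem for the closed cone $\F$ give, for $n\geq n_0$, a vector $x_n\in\F$ with
\begin{align*}
0\leq\la b,x_n\ra<2^{-n}\min_{q\in Q_n}\la q,x_n\ra.
\end{align*}
We rescale $x_n$ so that the minimum is $1$. The function $\psi(q)=\sum_{n\geq n_0}\la q,x_n\ra$ from $Q$ to $[0,\infty]$ is affine and weakly l.s.c. It is finite at $b$ and infinite at every extreme point of $Q$. On the other hand, its minimizers form a nonempty, weakly compact, convex and extreme subset of $Q$. By the Krein--Milman theorem, one of them is an extreme point of $Q$, a contradiction.
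\end{proof}

The next lemma is \cite[Lemma~4.4]{CX} with \ref{E} in place of \ref{H2}. As in that proof, we pass to the smallest face containing $\F$ and $x$.

\begin{Lemma}\label{lem:expose}
Assume \ref{H1} and \ref{E}. For every face $\F$ and every $x\in\C\setminus\F$, some $v\in\C^\vee$ vanishes on $\F$ and satisfies $\la v,x\ra>0$.
\end{Lemma}

\begin{proof}
Let $e$ be an interior point of $\F$ in $\cH_\F$. The face
\begin{align*}
\F'=\{y\in\C:\ y\preceq t(e+x)\text{ for some }t\geq0\}
\end{align*}
contains $e$ and $x$. The point $e$ is not interior to $\F'$ in $\cH_{\F'}$, for otherwise $\eps x\preceq e$ for some $\eps>0$, and then $x\in\F$. By \ref{H1}, the cone $\F'$ therefore has a supporting hyperplane at $e$. In other words, there is a nonzero $a\in(\F')^\dagger$ with $\la a,e\ra=0$. We must have $\la a,x\ra>0$, since otherwise $a$ would vanish at $e+x$ and hence on $\F'$.

Write $a=\sum_k\sP_{\F'}v_k$ as in Lemma~\ref{lem:series}. Then $\la v_k,e\ra=0$ for all $k$, and $\la v_k,x\ra>0$ for some $k$. Each element of $\F$ is dominated by a multiple of $e$, so this $v_k$ vanishes on $\F$.
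\end{proof}

We now prove the theorem. Assume \ref{E}, and let $w$ be a weight. The set $\F=\dom w$ is a face. By \ref{H1}, we have $\F-\F=\cH_\F$, so $w|_\F$ extends to a linear functional on $\cH_\F$. This functional is nonnegative on an open set and thus continuous. Hence, there is $a\in\F^\dagger$ such that $w=\la a,\cdot\ra$ on $\F$.

Let $(v_k)$ be given by Lemma~\ref{lem:series} for this $a$. The partial sums $v_1+\dots+v_k$ lie in $\C^\vee$, are dominated by $w$ on $\C$, and converge to $w$ on $\F$. For $x\in\C\setminus\F$, take $v$ from Lemma~\ref{lem:expose}. Then $\rho v\leq w$ for all $\rho>0$, and $\la\rho v,x\ra\to\infty=w(x)$ as $\rho\to\infty$. We have verified \ref{i:W} in Theorem~\ref{th:main}, so $\C$ has the Fenchel--Moreau property.

\smallskip

Conversely, assume the Fenchel--Moreau property. Let $\F$ be a face, and let $a$ generate an extreme ray of $\F^\dagger$. We use the test function of \cite[Section~3.2]{CX}, namely $w=\la a,\cdot\ra$ on $\F$ and $w=\infty$ on $\C\setminus\F$. It is a weight because $\F$ is a closed face. As $a\neq0$, there is $x\in\F$ with $w(x)>0$. By \eqref{eq:w**}, there is $v\in\C^\vee$ with $v\leq w$ and $\la v,x\ra>0$. Both $\sP_\F v$ and $a-\sP_\F v$ belong to $\F^\dagger$, so extremality gives $\sP_\F v=\lambda a$ for some $\lambda\geq0$. Since $\la v,x\ra>0$, we have $\lambda>0$, and thus $a\in\sP_\F(\C^\vee)$.\qed

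\subsection{Proof of Corollary~\ref{cor:finite}}

In finite dimensions, \ref{H1} always holds \cite[Corollary~18.1.1 and Theorem~6.2]{Rock}. By Theorem~\ref{th:faces}, it suffices to see that \ref{E}, \ref{H2} and facial dual completeness are equivalent. This is known (see \cite{Pataki}), and we recall the argument.

The cone $\F^\dagger$ is closed and contains no line, so each of its elements is a finite sum of vectors on its extreme rays \cite[Theorem~18.5]{Rock}. Thus \ref{E} is equivalent to \ref{H2}. Next, $\cH_\F=\F-\F$ and the definition of a face give $\C\cap\cH_\F=\F$. The dual of $\sP_\F(\C^\vee)$ in $\cH_\F$ is therefore $\F$, and the bipolar theorem yields
\begin{align}\label{eq:closure}
\cl\sP_\F(\C^\vee)=\F^\dagger.
\end{align}
So \ref{H2} holds if and only if each $\sP_\F(\C^\vee)$ is closed. Since $\C^\vee+\F^\perp=\sP_\F(\C^\vee)\oplus\F^\perp$, this is facial dual completeness.\qed

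\section{Examples}\label{s:ex}

We first treat two families of cones of functions, and then compare our criteria with \ref{H2}.

\subsection{Functions with values in a cone}

Let $(T,\mu)$ be a complete $\sigma$-finite measure space with $\mu\neq0$, and let $\K$ be a closed cone in a separable Hilbert space $\cH$. For $p\in(1,\infty]$ with conjugate exponent $p'$, we take $\Y=L^{p'}(\mu;\cH)$ and $\X=L^p(\mu;\cH)$. Let $L^p(\mu;\K)$ be the cone of those $x\in\X$ with $x(t)\in\K$ almost everywhere.

\begin{Prop}\label{prop:Lp}
The cone $L^p(\mu;\K)$ has the Fenchel--Moreau property if and only if $\K$ does. In particular, for finite-dimensional $\K$, this happens if and only if $\K$ is facially dual complete.
\end{Prop}

If $\K\neq\{0\}$ is pointed, then $L^2([0,1];\K)$ violates \ref{H1}, since the face generated by a nonzero constant function is not closed.

\begin{proof}
Write $\C=L^p(\mu;\K)$. We test against functions $\xi\one_A$, where $\mu(A)<\infty$ and $\xi$ ranges over a countable dense subset of $\K^\vee$ or of $\K$. This shows that $\C$ is closed and that $\C^\vee=L^{p'}(\mu;\K^\vee)$. By Theorem~\ref{th:main}, it suffices to compare \ref{S} for $\K$ and for $\C$.

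\smallskip

Suppose that $\K$ satisfies \ref{S}. Let $(s_n)$ be nondecreasing in $\Y$, with $s_\infty\geq0$ on $\C$. For almost every $t$, the sequence $(s_n(t))$ is nondecreasing with respect to $\K^\vee$, so $d_n(t)=\dist(s_n(t),\K^\vee)$ is nonincreasing in $n$. By Lemma~\ref{lem:dini},
\begin{align*}
\|d_n\|_{L^{p'}}\leq\dist(s_n,\C^\vee)\to0.
\end{align*}
Hence, for almost every $t$, we have $d_n(t)\to0$, and the limit of $(s_n(t))$ is nonnegative on $\K$.

Let $R\subset\cH^\N\times\cH^\N$ consist of the pairs $((a_n),(b_n))$ of nondecreasing sequences such that $b_1\in\K^\vee$ and $a_\infty=b_\infty$ on $\K$. By Lemma~\ref{lem:dini}, the last condition is equivalent to
\begin{align*}
\inf_n\dist(b_n-a_m,\K^\vee)=\inf_n\dist(a_n-b_m,\K^\vee)=0,\quad\forall m.
\end{align*}
So $R$ is a Borel set. By \ref{S} for $\K$, the sequence $(s_n(t))$ lies in the first projection of $R$ for almost every $t$. The Jankov--von Neumann theorem \cite[Theorems~18.1 and~21.10]{Kechris} states that a Borel subset of a product of two Polish spaces contains the graph of a universally measurable map defined on its first projection. Composing this map with $t\mapsto(s_n(t))$ and taking increments, we obtain measurable functions $g_n:T\to\K^\vee$ such that, for almost every $t$,
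\begin{align*}
\sum_n\la g_n(t),\xi\ra=\lim_n\la s_n(t),\xi\ra,\quad\forall\xi\in\K.
\end{align*}
For each $n$, partition $T$ into sets $T_{n,k}$, $k\geq1$, of finite measure on which $g_n$ is bounded. Then $g_n\one_{T_{n,k}}\in\C^\vee$. Monotone convergence, applied on both sides of the last display, gives $\sum_{n,k}\la g_n\one_{T_{n,k}},x\ra=s_\infty(x)$ for all $x\in\C$. So $\C$ satisfies \ref{S}.

\smallskip

Conversely, suppose that $\C$ satisfies \ref{S}. Let $u\in\cH$ and $v_n\in\K^\vee$ satisfy $u+\sum_nv_n\geq0$ on $\K$, and fix $A$ with $0<\mu(A)<\infty$. Since $\int_Ax\,d\mu\in\K$ for $x\in\C$, we have $u\one_A+\sum_nv_n\one_A\geq0$ on $\C$. This function therefore equals $\sum_ng_n$ for some $g_n\in\C^\vee$. Evaluating at $\xi\one_A$ for $\xi\in\K$, we find that $u+\sum_nv_n=\sum_nv'_n$ on $\K$, where $v'_n=\mu(A)^{-1}\int_Ag_n\,d\mu\in\K^\vee$.
\end{proof}

\subsection{Nondecreasing paths of matrices}

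Let $\bS^d$ be the space of real symmetric $d\times d$ matrices with the inner product $a\cdot b=\tr(ab)$, and let $\bS^d_+$ be the positive semidefinite cone. Let $\Q_d\subset L^2([0,1);\bS^d)$ be the closed cone of right-continuous paths $q:[0,1)\to\bS^d_+$ with $q(t)-q(s)\in\bS^d_+$ for $s\leq t$. This cone arises in mean-field spin glass models \cite{CX2}. The next result concerns the order induced by $\Q_d$ itself, as in \cite{CX}. It says nothing about the order induced by $\Q_d^\vee$, which is the one used in \cite{CX2}.

\begin{Prop}\label{prop:paths}
The cone $\Q_d$ has the Fenchel--Moreau property if and only if $d=1$. For $d\geq2$, there is a finite, continuous and nonzero weight $w$ on $\Q_d$ with $w^{**}=0$.
\end{Prop}

\begin{proof}
For $q\in\Q_d$, let $dq$ be the $\bS^d_+$-valued measure on $[0,1)$ with $dq([0,t])=q(t)$. Its total variation on $[0,t]$ is at most $\tr q(t)$. For $v\in L^2([0,1);\bS^d)$, set $\Psi_v(t)=\int_t^1v(s)\,ds$. By Fubini's theorem,
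\begin{align}\label{eq:fubini}
\la v,q\ra=\int_{[0,1)}\Psi_v\cdot dq,
\end{align}
and the integral converges absolutely. Using the paths $a\one_{[t,1)}$ with $a\in\bS^d_+$, we see that $v\in\Q_d^\vee$ if and only if $\Psi_v$ takes values in $\bS^d_+$.

\smallskip

Let $d=1$, and let $(s_n)$ be nondecreasing with $s_\infty\geq0$. The functions $\Psi_{s_n}$ increase pointwise to a nonnegative limit. Their positive parts increase to the same limit. These positive parts belong to $H^1$ and vanish at $1$, so they have the form $\Psi_{t_n}$ for a nondecreasing sequence $(t_n)$ in $\Q_1^\vee$. By \eqref{eq:fubini} and monotone convergence, $t_\infty=s_\infty$. So \ref{S} holds.

\smallskip

Let $d\geq2$. Fix a continuous and nowhere differentiable $g:[0,1]\to\R$, and set
\begin{align*}
\xi(t)=(1,g(t),0,\dots,0)^\intercal,\qquad\Phi(t)=\big(\tfrac12-t\big)_+\,\xi(t)\xi(t)^\intercal,\qquad w(q)=\int_{[0,1)}\Phi\cdot dq.
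\end{align*}
Choose smooth $\bS^d$-valued functions $\Phi_k$ that vanish on $[\frac34,1]$ and converge uniformly to $\Phi$. By \eqref{eq:fubini},
\begin{align*}
|w(q)+\la\Phi'_k,q\ra|\leq\|\Phi-\Phi_k\|_\infty\,\tr q(\tfrac34)\leq2\sqrt d\,\|\Phi-\Phi_k\|_\infty\,|q|.
\end{align*}
Thus $w$ is a finite and continuous weight, and it is clearly nonzero.

Suppose that $v\in\Q_d^\vee$ and $v\leq w$. Using again the paths $a\one_{[t,1)}$, we find that $\Psi_v(t)$ and $\Phi(t)-\Psi_v(t)$ both lie in $\bS^d_+$. Hence, $\Psi_v=\lambda\,\xi\xi^\intercal$ for a scalar function $\lambda$. The functions $\lambda$ and $\lambda g$ are entries of $\Psi_v$, so they are absolutely continuous. If $\lambda$ were nonzero somewhere, then $g$ would be absolutely continuous on an interval, which is impossible. Therefore, $v=0$, and $w^{**}=0$ by \eqref{eq:w**}.
\end{proof}

\subsection{Two variants of the circular cone}

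We show that, in infinite dimensions, \ref{H2} is neither necessary nor sufficient for the Fenchel--Moreau property. Let $(e_n)_{n\geq1}$ be the standard basis of $\ell^2$. For $z=(t,x,r)\in\R\times\ell^2\times[0,\infty)$, set
\begin{align*}
N(z)=|z|+\sup_{n\geq1}\big(|x_n|-4^nr\big)_+.
\end{align*}

\begin{Prop}\label{prop:not_nec}
The closed pointed cone
\begin{align*}
\C=\{(s,t,x,r)\in\R\times\R\times\ell^2\times\R:\ r\geq0,\ s\geq N(t,x,r)\}
\end{align*}
satisfies \ref{H1} and has the Fenchel--Moreau property, but it does not satisfy \ref{H2}.
\end{Prop}

\begin{proof}
The function $N$ is sublinear and l.s.c., and $|z|\leq N(z)\leq2|z|$. It is thus continuous on $\{r>0\}$, and its restriction to $\{r=0\}$ is continuous. Let $\F$ be the face $\C\cap\{r=0\}$. A point $(s,z)\in\C$ with $s>N(z)$ is interior to $\C$ if $r>0$, and is interior to $\F$ in $\cH_\F=\{r=0\}$ if $r=0$.

If $(s_1,z_1),(s_2,z_2)\in\C$ satisfy $s_1+s_2=N(z_1+z_2)$, then $s_i=N(z_i)$ and $|z_1+z_2|=|z_1|+|z_2|$, so the two points lie on a common ray. Hence, a face that is not contained in a ray contains a point with $s>N(z)$. If such a face lies in $\F$, it equals $\F$. Otherwise, we add to this point an element of the face with $r>0$ and obtain an interior point of $\C$, so the face equals $\C$. Every face is therefore $\{0\}$, a ray, $\F$ or $\C$, and \ref{H1} follows.

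\smallskip

The functional $s$ is positive on $\C\setminus\{0\}$, so the inclusion in \ref{H2} holds for rays. It is trivial for $\{0\}$ and $\C$. It remains to examine $\F$. The function $N(t,x,0)=|(t,x)|+\sup_n|x_n|$ is the support function of the weakly compact convex set $U+U'$, where $U$ is the closed unit ball of $\R\times\ell^2$ and $U'=\{(0,y):\ \sum_n|y_n|\leq1\}$. Hence, $\F^\dagger$ consists of the nonnegative multiples of the functionals
\begin{align*}
a_\zeta=s-\la\zeta,(t,x)\ra,\quad\zeta\in U+U'.
\end{align*}
If $a_\zeta$ generates an extreme ray, then $\zeta$ is an extreme point of $U+U'$. The extreme points of $U'$ are the vectors $\pm(0,e_n)$, so $\zeta=b\pm(0,e_n)$ for some $b\in U$ and some $n$. On $\C$, we then have
\begin{align*}
a_\zeta+4^nr\geq s-|z|-(|x_n|-4^nr)\geq0.
\end{align*}
This proves \ref{E}, and Theorem~\ref{th:faces} gives the Fenchel--Moreau property.

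\smallskip

Finally, take $\zeta=(1,(2^{-n})_{n\geq1})\in U+U'$. If \ref{H2} held, there would be $c\in\R$ with $a_\zeta+cr\geq0$ on $\C$. For $z=(t,4^ne_n,1)$, the point $(|z|,z)$ lies in $\C$, and so $|z|-t-2^n+c\geq0$. Letting $t\to\infty$ gives $c\geq2^n$ for every $n$, which is absurd.
\end{proof}

\begin{Prop}\label{prop:not_suff}
The closed pointed cone
\begin{align*}
\C=\Big\{(s,x)\in\R\times\ell^2:\ \Big(\sum_nn^2x_n^2\Big)^{1/2}\leq s\Big\}
\end{align*}
satisfies \ref{H2} and all its faces are closed, but it does not have the Fenchel--Moreau property.
\end{Prop}

\begin{proof}
As above, a face that is not contained in a ray contains a point at which the defining inequality is strict. Every element of $\C$ is dominated by a multiple of such a point. Hence, every face is $\{0\}$, a ray or $\C$. Since $s$ is positive on $\C\setminus\{0\}$, \ref{H2} follows.

\smallskip

Choose $c>0$ with $c^2\sum_nn^{-2}=1$, and set $w(s,x)=s-c\sum_nx_n$. By the Cauchy--Schwarz inequality, the series converges uniformly on bounded subsets of $\C$, and $w\geq0$ on $\C$. So $w$ is a nonzero weight. It vanishes at the point $(1,(cn^{-2})_{n\geq1})$ of $\C$.

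Let $v=(\sigma,\eta)\in\C^\vee$ satisfy $v\leq w$. Then $v$ vanishes at the same point, so we have
\begin{align*}
\Big(\sum_n\frac{\eta_n^2}{n^2}\Big)^{1/2}\leq\sigma=-\sum_n\frac{\eta_n}{n}\cdot\frac cn.
\end{align*}
The equality case of the Cauchy--Schwarz inequality gives $\eta_n=-c\sigma$ for all $n$. Since $\eta\in\ell^2$, we conclude that $v=0$. Hence, $w^{**}=0\neq w$ by \eqref{eq:w**}.
\end{proof}

\end{document}
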